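\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\sc On the Gumbel Limit of the Studentized Scan Statistic:\\ A Proof by Counting Peaks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Gumbel limit law of Ying and Zhou for the Studentized scan statistic of a uniform sample. Their proof invokes a theorem of Kabluchko and Wang, obtained by the double sum method. Ours counts high local maxima, using elementary properties of exponential variables, Chernoff bounds and a Poisson approximation. It shows that the constant in the limit is $9/(8\sqrt\pi)$, and not $8/(9\sqrt\pi)$ as previously stated. The other three theorems of Ying and Zhou follow with little extra work.
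\end{abstract}

\section{Introduction}

A scan statistic looks for an interval that holds too many sample points. Its null distribution has been studied at least since Naus \cite{naus}, who fixed the length of the interval. When the length is unknown, one maximizes over all intervals after putting their counts on a common scale.

Let $U_1,\dots,U_n$ be independent and identically distributed (iid) uniform variables on $[0,1]$, with order statistics $U_{(1)}\le\dots\le U_{(n)}$, and let $U_{(0)}=0$. For $0\le i<j\le n$, the interval $(U_{(i)},U_{(j)}]$ holds $k=j-i$ points and has length $\Delta=U_{(j)}-U_{(i)}$. Its Studentized and standardized excess counts are
\begin{equation}\label{eq:def}
M_{i,j}=\frac{k-n\Delta}{\sqrt{k(1-k/n)}}\quad(k<n),
\qquad
\tilde M_{i,j}=\frac{k-n\Delta}{\sqrt{n\Delta(1-\Delta)}}.
\end{equation}
Ying and Zhou \cite{yz} proved that the maximum of the $M_{i,j}$ has a Gumbel limit. Our purpose is to give a short, self-contained proof of this theorem.

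We pass to exponential spacings and count \emph{peaks}, which are intervals whose score exceeds both the threshold and the scores of all neighboring intervals. Two observations make the count easy. First, after the spacings inside an interval are rescaled, being a peak amounts to four independent random walks each staying on one side of a line, and these probabilities are explicit. Second, the neighborhoods can be taken so wide that one Chernoff bound handles all pairs of peaks.

\subsection{Related work: point processes}

For intervals anchored at the origin, the limit laws are due to Eicker \cite{eicker} and Jaeschke \cite{jaeschke}. Loader \cite{loader} gave large deviation approximations for scans of a point process. The statistics considered here are those of \cite{yz}. There, the Studentized scan is compared with the scan of a random walk over five ranges of $j-i$, with the help of theorems of Kolmogorov and Eicker, and the limit for the walk is quoted from \cite{kw}. The standardized scan is given a double sum argument of its own. We keep from \cite{yz} the reduction to a random walk and the passage to complements for very long intervals.

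\subsection{Related work: signals}

The limit law of the largest standardized increment of a random walk was found by Siegmund and Venkatraman \cite{sv} for Gaussian steps, and by Kabluchko and Wang \cite{kw} for a wide class of light-tailed steps. The critical length $(\log n)^3$ and the intensity \eqref{eq:Lambda} below were identified in \cite{kw}. That proof uses Cram\'er's moderate deviation theorem, a Brownian limit for the field near a high value, Pickands-type constants, and estimates of the double sum in Bonferroni's inequality. Together, \cite{kw} and \cite{yz} form the only earlier proof of Theorem~\ref{thm:main} that we know of. We need none of these four ingredients and use no result from either paper. On the other hand, our argument exploits the exponential law and does not recover the general theorem of \cite{kw}.

\subsection{Related work: local maxima and declumping}

Counting one representative from each clump of exceedances is a standard idea \cite{aldous,agg}; Fang and Siegmund \cite{fs} apply it to two other scan statistics. Random walks attached to the endpoints of an interval appear in \cite{hs,loader,sy}. Closest to our Step 2 is the work of Fang, Li and Siegmund \cite{fls}. Starting from an observation they credit to Zhang and Liu, they decompose a Gaussian tail probability according to the location and height of the maximum, and then analyze the local walks. Our contribution is a version of this scheme in which, thanks to the two observations above, the error analysis takes a few lines.

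\subsection{Content}

Section~\ref{sec:main} contains the statements. The main result, Theorem~\ref{thm:main}, is proved completely in Sections~\ref{sec:prelim} and~\ref{sec:proof1}. The companion results are deduced in Sections~\ref{sec:proof2} and~\ref{sec:proof3}.

\section{Main results}\label{sec:main}

The theorems are numbered as in \cite{yz}. For $\tau\in\mathbb R$, put
\[
u_n(\tau)=\sqrt{2\log n}-\frac{3\log\log n}{2\sqrt{2\log n}}+\frac{\tau}{\sqrt{2\log n}}.
\]

\subsection{Studentized scan statistics}

Let $M_n^+$, $M_n^-$ and $M_n$ be the maxima of $M_{i,j}$, $-M_{i,j}$ and $|M_{i,j}|$ over all $0\le i<j\le n$ with $j-i<n$.

\begin{thm}\label{thm:main}
For every $\tau\in\mathbb R$,
\[
\lim_{n\to\infty}\P\{M_n^+\le u_n(\tau)\}=\exp(-c\,e^{-\tau}),
\qquad c=\frac{9}{8\sqrt\pi}.
\]
\end{thm}

\begin{rem}
This is Theorem 1 of \cite{yz} with the constant corrected. The value $8/(9\sqrt\pi)$ printed there is what the closed formula in Theorem 1.1 of \cite{kw} (arXiv version) gives for $q=3$ and $\kappa=1/3$. However, \cite{kw} also identifies the constant as the integral of the intensity in its Theorem 1.2, which in this case is
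\begin{equation}\label{eq:Lambda}
\Lambda(a)=\frac{1}{2\sqrt\pi\,a^2}\exp\Big(-\frac{2\sqrt2}{3\sqrt a}\Big),\qquad a>0.
\end{equation}
Our proof arrives at the same intensity, and the substitution $x=a^{-1/2}$ gives
\begin{equation}\label{eq:integral}
\int_0^\infty\Lambda(a)\,da=\frac1{\sqrt\pi}\int_0^\infty x\,e^{-2\sqrt2\,x/3}\,dx=\frac{9}{8\sqrt\pi}.
\end{equation}
The discrepancy therefore lies only in the evaluation of this integral.
\end{rem}

The opposite tail is governed by the largest spacing.

\begin{thm}\label{thm:minus}
For every $\tau\in\mathbb R$, $\P\{M_n^-\le\log n+\tau\}\to\exp(-e^{-1-\tau})$. Also, $\P\{M_n=M_n^-\}\to1$.
\end{thm}

\begin{rem}
The limit is printed as $\exp(-e^{1-\tau})$ in \cite{yz}. Both proofs reduce it to the limit of $(1-e^{-1-\tau}/n)^n$, which fixes the sign.
\end{rem}

\subsection{Standardized scan statistics}

Let $\tilde M_n^+$ and $\tilde M_n$ be the maxima of $\tilde M_{i,j}$ and $|\tilde M_{i,j}|$ over $0\le i<j\le n$, and let $\tilde M_n^+(l,n)$ be the maximum of $\tilde M_{i,j}$ subject to $j-i\ge l$.

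\begin{thm}\label{thm:std}
For every $\tau>0$,
\begin{equation}\label{eq:stdall}
\P\{\tilde M_n^+\le\sqrt{n/\tau}\}\to e^{-\tau}.
\end{equation}
For every $A>0$ and $\tau\in\mathbb R$, with $k_n=\lceil A(\log n)^3\rceil$,
\begin{equation}\label{eq:stdcut}
\P\{\tilde M_n^+(k_n,n)\le u_n(\tau)\}\to\exp(-c_Ae^{-\tau}),
\qquad
c_A=\int_A^\infty\frac{1}{2\sqrt\pi\,a^2}\exp\Big(\frac{\sqrt2}{3\sqrt a}\Big)\,da.
\end{equation}
\end{thm}

\begin{thm}\label{thm:stdtwo}
We have $\P\{\tilde M_n=\tilde M_n^+\}\to1$, so \eqref{eq:stdall} also holds for $\tilde M_n$.
\end{thm}

\section{Proofs of Main Results}

Apart from textbook facts, such as Stirling's formula, Doob's inequality and the law of the iterated logarithm, the only result we quote is the Poisson approximation in Lemma~\ref{lem:poisson}. We write $C$ for absolute constants, and ``whp'' for ``with probability tending to one''.

\subsection{Preliminaries}\label{sec:prelim}

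Let $Y_s$, $s\ge1$, be iid standard exponential variables, and let $\Gamma_m=Y_1+\dots+Y_m$, with $\Gamma_0=0$. The vector $(Y_s/\Gamma_m)_{s\le m}$ is uniform on the simplex and independent of $\Gamma_m$; see \cite{pyke}. In particular, we may take $U_{(j)}=\Gamma_j/\Gamma_{n+1}$.

From now on an \emph{interval} is a set of integers $I=(i,j]=\{i+1,\dots,j\}$ with $0\le i<j\le n$. Its endpoints are $i$ and $j$. Define
\[
S(I)=\sum_{s\in I}(1-Y_s),\qquad Z(I)=\frac{S(I)}{\sqrt{|I|}},\qquad Z_n=\max_I Z(I).
\]
Almost surely the values $Z(I)$ are distinct.

For $t\ge0$ we have $\log\E e^{t(1-Y_1)}=t-\log(1+t)\le t^2/2$. The rate functions of $1-Y_1$ and $Y_1-1$ at $x\in[0,1)$ are $-x-\log(1-x)\ge x^2/2+x^3/3$ and $x-\log(1+x)\ge x^2/2-x^3/3$. As also $Z(I)<\sqrt{|I|}$, Chernoff's bound gives
\begin{align}
\P\Big\{\sum_s b_s(1-Y_s)\ge x\Big\}&\le\exp\Big(-\frac{x^2}{2\sum_s b_s^2}\Big), && b_s\ge0,\ x\ge0,\label{eq:subg}\\
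\P\{Z(I)\ge x\}&\le\exp\Big(-\frac{x^2}2-\frac{x^3}{3\sqrt{|I|}}\Big), && x\ge0,\label{eq:cubic}\\
\P\{|\Gamma_m-m|\ge tm\}&\le2e^{-mt^2/3}, && 0\le t\le1/2.\label{eq:two}
\end{align}

\begin{lem}[{\cite[Theorem 1]{agg}}]\label{lem:poisson}
Let $N=\sum_\alpha\xi_\alpha$ be a finite sum of indicators. Suppose that for each $\alpha$ there is a set of indices $B_\alpha\ni\alpha$ such that $\xi_\alpha$ is independent of $(\xi_\beta)_{\beta\notin B_\alpha}$. Then
\[
\big|\P(N=0)-e^{-\E N}\big|\le\sum_\alpha\sum_{\beta\in B_\alpha}\E\xi_\alpha\E\xi_\beta+\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\E(\xi_\alpha\xi_\beta).
\]
\end{lem}

The next lemma rests on two classical identities from queueing and ruin theory (see \cite[Chapters VI and XII]{feller}), whose proofs we include.

\begin{lem}\label{lem:line}
If $t\downarrow0$ and $wt^2/\log(1/t)\to\infty$, then
\[
\P\{\Gamma_m>(1-t)m\text{ for }1\le m\le w\}\sim t,
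\qquad
\P\{\Gamma_m<(1+t)m\text{ for }1\le m\le w\}\sim2t.
\]
\end{lem}

\begin{proof}
By \eqref{eq:two}, replacing $w$ by $\infty$ changes either probability by $O(t^{-2}e^{-wt^2/3})=o(t)$. So let $w=\infty$.

The first probability is $\P(R=0)$, where $R=\sup_{m\ge0}\{(1-t)m-\Gamma_m\}$ has finite mean by \eqref{eq:two}. Splitting off the first step shows that $R$ has the law of the positive part $V^+$ of $V=R+1-t-Y$, with $Y$ an independent standard exponential. By lack of memory, $\E V^-=\P(V\le0)=\P(R=0)$. Hence $\P(R=0)=\E V^+-\E V=t$.

The second probability is $\P(T=\infty)$, where $T$ is the first $m\ge1$ with $W_m:=\Gamma_m-(1+t)m\ge0$. Define $\gamma\in(0,1)$ by $-\log(1-\gamma)=(1+t)\gamma$. Then $\gamma\sim2t$, and $e^{\gamma W_m}$ is a martingale. On $\{T>m\}$ it is at most $1$, and it tends to $0$ almost surely. Given $T<\infty$, the overshoot $W_T$ is standard exponential. Optional stopping thus gives $1=\P(T<\infty)/(1-\gamma)$, that is, $\P(T=\infty)=\gamma$.
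\end{proof}

Long intervals will be discarded by a crude maximal inequality. The blocking is the usual one, also used in \cite{kw,yz}.

\begin{lem}\label{lem:max}
For $v\ge2$ and $L\ge1$,
\[
\P\{Z(I)>v\text{ for some }I\text{ with }|I|\ge L\}\le C\,\frac nL\,v^4e^{-v^2/2}.
\]
\end{lem}

\begin{proof}
It suffices to treat the lengths in $[L,2L)$, with $L\le n$, and then sum over $L,2L,4L,\dots$. Put $q=\lceil L/v^2\rceil$ and group the intervals $(i,j]$ by the value of $(\lfloor i/q\rfloor,\lfloor j/q\rfloor)$. There are at most $(n/q+1)(L/q+3)\le4nv^4/L$ groups.

Each member of a group arises from the intersection $K$ of the group by adding at most $q-1\le L/v^2$ points on each side. In particular, $|K|\ge L/2$. Let $t=v/\sqrt{|K|}$. Doob's $L^2$ inequality for the submartingale $e^{t(m-\Gamma_m)/2}$ gives
\[
\E\max_{0\le m<q}e^{t(m-\Gamma_m)}\le4e^{t^2(q-1)/2}\le4e.
\]
The variables in $K$ and on its two sides are independent, so $\E\max_Ie^{tS(I)}\le(4e)^2e^{v^2/2}$, the maximum being over the group. Since $Z(I)>v$ implies $tS(I)>v^2$, Markov's inequality bounds the contribution of the group by $(4e)^2e^{-v^2/2}$.
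\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

Fix $\tau$, write $u=u_n(\tau)$, and let $n$ be large. Then
\begin{equation}\label{eq:u}
u=\sqrt{2\log n}+o(1),\qquad ne^{-u^2/2}\sim e^{-\tau}(\log n)^{3/2}=O(u^3).
\end{equation}
Let
\[
\cI=\{(i,j]:\ u^5\le j-i\le u^8,\ \ u^8\le i\le n-2u^8\}.
\]
A \emph{neighbor} of $I\in\cI$ is an interval $J\ne I$ obtained by moving each endpoint of $I$ by at most $|I|/u$. All such moves stay within $[0,n]$. Call $I\in\cI$ a \emph{peak} if
\[
u<Z(I)\le u+1\qquad\text{and}\qquad Z(J)<Z(I)\ \text{ for every neighbor $J$ of $I$},
\]
and let $N$ be the number of peaks.

\paragraph{Roadmap.} Step 1 replaces the event $\{Z_n\le u\}$ by $\{N=0\}$. Step 2 computes $\E N$, and Step 3 shows that $\P(N=0)$ is close to $e^{-\E N}$. Step 4 passes from $Z_n$ to $M_n^+$.

\paragraph{Step 1: Reduction to peaks.}
We claim that whp
\begin{equation}\label{eq:local}
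\text{every interval $I$ with $Z(I)>u$ belongs to $\cI$ and has $Z(I)\le u+1$.}
\end{equation}
By \eqref{eq:cubic} and \eqref{eq:u}, the lengths below $u^5$ contribute probability at most $nu^5e^{-u^2/2-\sqrt u/3}=o(1)$. By Lemma~\ref{lem:max}, the lengths above $u^8$ contribute $O(1/u)$. There are $O(u^{16})$ other intervals outside $\cI$, each contributing at most $e^{-u^2/2}$. Finally, Lemma~\ref{lem:max} with $L=1$ gives $\P(Z_n>u+1)=O(u^7e^{-u})$. This proves the claim.

If \eqref{eq:local} holds and $Z_n>u$, the maximizing interval is a peak. Conversely, $N>0$ implies $Z_n>u$. Hence
\begin{equation}\label{eq:reduce}
\P(Z_n\le u)=\P(N=0)+o(1).
\end{equation}

\paragraph{Step 2: The mean number of peaks.}
Let $I\in\cI$ have length $k$, let $z\in(u,u+1]$, and put
\[
\theta=\frac{u}{2\sqrt k},\qquad w=\lfloor k/u\rfloor,
\qquad\text{so that}\qquad
u^{-3}\le2\theta\le u^{-3/2},\quad w\theta^2\sim u/4.
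\]
All estimates in this step are uniform in $I$ and $z$. We first show that
\begin{equation}\label{eq:peak}
\P\{I\text{ is a peak}\mid Z(I)=z\}\sim4\theta^4=\frac{u^4}{4k^2}.
\end{equation}

The condition $Z(I)=z$ says that $\sum_{s\in I}Y_s=k-z\sqrt k$. The proportions of the summands are independent of their sum. So the conditional law is realized by leaving the variables outside $I$ unchanged and setting
\[
Y_s=\rho\,Y_s^*\quad(s\in I),\qquad\rho=\frac{k-z\sqrt k}{\sum_{s\in I}Y_s^*},
\]
where the $Y_s^*$ are new iid standard exponentials. Let $G$ be the event $|\sum_{s\in I}Y_s^*-k|\le\sqrt{uk}$. By \eqref{eq:two}, $\P(G^c)\le2e^{-u/3}=o(\theta^4)$. On $G$ we have $\rho=1-2\theta+O(\theta/\sqrt u)$.

For a neighbor $J$, define $\theta_J=z/(\sqrt{|J|}+\sqrt k)$ and $\theta_J'=(1-\theta_J)/\rho-1$. Then
\begin{align}
\sqrt{|J|}\,\{Z(J)-z\}&=S(J)-S(I)-\theta_J(|J|-k)\notag\\
&=\sum_{s\in J\setminus I}(1-\theta_J-Y_s)+\rho\sum_{s\in I\setminus J}(Y_s^*-1-\theta_J').\label{eq:walks}
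\end{align}
Since $\theta_J=\theta\{1+O(1/u)\}$, on $G$ all the numbers $\theta_J$ and $\theta'_J$ lie between $\theta_-$ and $\theta_+$, where $\theta_\pm=\theta(1\pm C/\sqrt u)$.

Let $\Omega(t)$ be the event that, at both ends of $I$ and for all $1\le m\le w$,
\begin{itemize}
\item the $m$ variables $Y_s$ just outside that end have sum greater than $(1-t)m$, and
\item the $m$ variables $Y_s^*$ just inside that end have sum less than $(1+t)m$.
\end{itemize}
On $G\cap\Omega(\theta_-)$, each endpoint that is moved makes a negative contribution to \eqref{eq:walks}, so $I$ is a peak. Conversely, if $G$ holds and $I$ is a peak, then moving one endpoint at a time in \eqref{eq:walks} shows that $\Omega(\theta_+)$ holds. Therefore
\[
\P\{\Omega(\theta_-)\}-\P(G^c)\le\P\{I\text{ is a peak}\mid Z(I)=z\}\le\P\{\Omega(\theta_+)\}+\P(G^c).
\]
As $2w\le k$, the four walks in $\Omega(t)$ use disjoint sets of independent variables. Lemma~\ref{lem:line} gives $\P\{\Omega(\theta_\pm)\}\sim\theta^2(2\theta)^2$, and \eqref{eq:peak} follows.

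Next put $a=k/(\log n)^3$. By Stirling's formula, the density of $Z(I)$ at $z$ is
\begin{equation}\label{eq:density}
\frac{k^{k+1/2}e^{-k}}{k!}\Big(1-\frac z{\sqrt k}\Big)^{k-1}e^{z\sqrt k}
\sim\frac{1}{\sqrt{2\pi}}\exp\Big(-\frac{z^2}2-\frac{z^3}{3\sqrt k}\Big)
\sim\frac{e^{-z^2/2}}{\sqrt{2\pi}}\exp\Big(-\frac{2\sqrt2}{3\sqrt a}\Big).
\end{equation}
Here we used $z^4/k=O(1/u)$ and $z^3-(2\log n)^{3/2}=O(u^2)=o(\sqrt k)$. Multiply \eqref{eq:peak} by \eqref{eq:density} and integrate over $z$. Since $\int_u^{u+1}e^{-z^2/2}dz\sim e^{-u^2/2}/u$, we obtain from \eqref{eq:u}
\begin{equation}\label{eq:one}
\P\{I\text{ is a peak}\}\sim\frac{u^3e^{-u^2/2}}{4\sqrt{2\pi}\,k^2}\exp\Big(-\frac{2\sqrt2}{3\sqrt a}\Big)
\sim\frac{e^{-\tau}\Lambda(a)}{n(\log n)^3},
\end{equation}
with $\Lambda$ as in \eqref{eq:Lambda}. Each length in $[u^5,u^8]$ occurs $n\{1+o(1)\}$ times in $\cI$, and $u^5\ll(\log n)^3\ll u^8$. The function $\Lambda$ is bounded, unimodal and integrable, so its Riemann sums converge. By \eqref{eq:integral},
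\begin{equation}\label{eq:mean}
\E N\to e^{-\tau}\int_0^\infty\Lambda(a)\,da=c\,e^{-\tau}.
\end{equation}

\paragraph{Step 3: Poisson approximation.}
Let $I,J\in\cI$ be distinct, and suppose that $J$ is not a neighbor of $I$. Their symmetric difference then has at least $|I|/u$ points, so
\[
|I|\,|J|\ge|I\cap J|\,|I\cup J|\ge(1+1/u)\,|I\cap J|^2.
\]
Hence $r:=|I\cap J|/\sqrt{|I|\,|J|}\le1-1/(3u)$. The sum $Z(I)+Z(J)$ has the form in \eqref{eq:subg}, with $\sum b_s^2=2+2r$. Thus
\begin{equation}\label{eq:pair}
\P\{Z(I)>u,\ Z(J)>u\}\le e^{-u^2/(1+r)}\le e^{-u^2/2-u/12}.
\end{equation}
Two intervals that are neighbors of each other cannot both be peaks. So for \emph{any} distinct $I,J\in\cI$, the probability that both are peaks is at most $e^{-u^2/2-u/12}$. By \eqref{eq:cubic}, a product of two peak probabilities is at most $e^{-u^2}$, which is smaller still.

Say that $I,J\in\cI$ are \emph{linked} if their left endpoints differ by at most $2u^8$. There are $O(nu^{24})$ linked pairs. Whether $(i,j]$ is a peak depends only on the $Y_s$ with $i-u^7<s\le i+u^8+u^7$. So Lemma~\ref{lem:poisson} applies with $B_I$ the set of intervals linked to $I$, and gives
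\begin{equation}\label{eq:error}
\big|\P(N=0)-e^{-\E N}\big|=O\big(nu^{24}e^{-u^2/2-u/12}\big)=O\big(u^{27}e^{-u/12}\big)\to0.
\end{equation}
With \eqref{eq:reduce} and \eqref{eq:mean}, this proves
\begin{equation}\label{eq:Zn}
\P\{Z_n\le u_n(\tau)\}\to\exp(-c\,e^{-\tau})\qquad\text{for every }\tau\in\mathbb R.
\end{equation}

\paragraph{Step 4: Return to the order statistics.}
Let $D=\Gamma_{n+1}-n=O_P(\sqrt n)$. For $I=(i,j]$ of length $k<n$,
\begin{equation}\label{eq:MZ}
M_{i,j}=\frac{n}{\Gamma_{n+1}}\cdot\frac{S(I)+kD/n}{\sqrt{k(1-k/n)}}.
\end{equation}
The following estimates are uniform in $(i,j)$.

\smallskip\noindent
(a) If $k\le n/u^3$, then $M_{i,j}=\{1+O_P(u^{-3})\}Z(I)+O_P(u^{-3/2})$.

\smallskip\noindent
(b) If $k\le n/2$, then $M_{i,j}=\alpha_kZ(I)+O_P(1)$, where whp $0<\alpha_k\le2$ for all such $k$.

\smallskip\noindent
(c) If $k>n/2$, then $|M_{i,j}|=O_P(\sqrt{\log\log n})$.

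\smallskip\noindent
The first two are read off from \eqref{eq:MZ}. For (c), write
\[
S(I)+kD/n=Y_{n+1}-(n-k)D/n-S((0,i])-S((j,n]),
\]
with empty sums equal to zero. The square root in \eqref{eq:MZ} is at least $\sqrt{(n-k)/2}$, and $n-k=i+(n-j)\ge1$. It remains to note that $\max_i|Z((0,i])|$ and $\max_j|Z((j,n])|$ have the same law, and are $O_P(\sqrt{\log\log n})$ by the law of the iterated logarithm.

By Lemma~\ref{lem:max}, outside an event of probability $O(u^7e^{-u^2/32})$, all intervals with $k>n/u^3$ have $Z(I)\le u/4$. By (b) and (c), they then have $M_{i,j}\le u/2+O_P(1)$. Since $Z_n=u+O_P(1/u)$ by \eqref{eq:Zn}, both $Z_n$ and $M_n^+$ are whp attained in the range (a), and
\[
M_n^+=Z_n+O_P(u^{-3/2})=Z_n+o_P(1/\sqrt{\log n}).
\]
Theorem~\ref{thm:main} now follows from \eqref{eq:Zn}. \qed

\subsection{Proof of Theorem~\ref{thm:minus}}\label{sec:proof2}

For $|I|=k$ and $0<t<\sqrt k$, the quantity $\log\E e^{-tZ(I)}=\sum_{p\ge2}t^pk^{1-p/2}/p$ is finite and decreases in $k$. Apply Markov's inequality with $t=1.4$ for $2\le k\le36$, and with $t=6$ for $k\ge37$. Outside an event of probability $O(n^{1-1.12}+n^{2-2.4})$, we get $-Z(I)\le0.8\log n$ throughout the first range and $-Z(I)\le0.4\log n$ throughout the second. By (a)--(c) of Step 4, $-M_{i,j}\le0.8\log n+O_P(1)$ uniformly over $j-i\ge2$.

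Applying (a) with $k=1$, we conclude that $M_n^-=\max_{s\le n}Y_s-1+o_P(1)$. The first claim follows because $\P\{\max_{s\le n}Y_s-1\le\log n+\tau\}=(1-e^{-1-\tau}/n)^n$. The second follows because $M_n^+=O_P(\sqrt{\log n})$. \qed

\subsection{Proof of Theorem~\ref{thm:std} and Theorem~\ref{thm:stdtwo}}\label{sec:proof3}

The pair $(0,n)$ can be ignored, since $\tilde M_{0,n}=(nY_{n+1}/\Gamma_n)^{1/2}=O_P(1)$. For $k<n$, \eqref{eq:def} gives
\begin{equation}\label{eq:tilde}
\tilde M_{i,j}=\frac{M_{i,j}}{\sqrt{Q\,Q'}},
\end{equation}
where
\[
Q=\frac{n\Delta}{k}=1-M_{i,j}\sqrt{\frac{n-k}{nk}},
\qquad
Q'=\frac{n(1-\Delta)}{n-k}=1+M_{i,j}\sqrt{\frac{k}{n(n-k)}}.
\]

\subsubsection{Proof of (\ref{eq:stdall}) and Theorem~\ref{thm:stdtwo}}

Arrange $Y_1,\dots,Y_{n+1}$ on a circle. Outside an event of probability $O(n^{-1/3})$, any two adjacent terms have sum at least $n^{-2/3}$, and so any $m\ge2$ consecutive terms have sum at least $mn^{-2/3}/3$. Hence whp $Q,Q'\ge n^{-2/3}/4$ whenever $2\le k<n$. One of $Q,Q'$ is always at least $1$. By \eqref{eq:tilde} and Theorem~\ref{thm:minus}, the maximum of $|\tilde M_{i,j}|$ over these pairs is $O_P(n^{1/3}\log n)=o_P(\sqrt n)$.

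For $k=1$ we have $n\Delta=(n/\Gamma_{n+1})Y_j$ and
\[
\tilde M_{j-1,j}=(1-\Delta)^{-1/2}\{(n\Delta)^{-1/2}-(n\Delta)^{1/2}\}.
\]
Thus $\max_j(-\tilde M_{j-1,j})=O_P(\sqrt{\log n})$, while $\max_j\tilde M_{j-1,j}=\{1+o_P(1)\}(\min_{j\le n}Y_j)^{-1/2}$. Since $n\min_{j\le n}Y_j$ is standard exponential, both claims follow. \qed

\subsubsection{Proof of (\ref{eq:stdcut})}

Put $\sigma=\tau-\sqrt{2/A}-1$, and use the notation of Section~\ref{sec:proof1} at the level $u=u_n(\sigma)$. For an interval $I$, define $a_I=|I|/(\log n)^3$, and define $h_I$ by $Z(I)=u_n(h_I)$.

For $(A',\tau')$ close enough to $(A,\tau)$ that $\tau'-\sqrt{2/A'}>\sigma$, let $N(A',\tau')$ count the peaks with $a_I\ge A'$ and $h_I+\sqrt{2/a_I}>\tau'$. Integrating the product of \eqref{eq:peak} and \eqref{eq:density} from $u_n(\tau'-\sqrt{2/a})$ to $u+1$ gives the right side of \eqref{eq:one} with $\tau'-\sqrt{2/a}$ in place of $\tau$. Hence
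\[
\E N(A',\tau')\to e^{-\tau'}\int_{A'}^\infty e^{\sqrt{2/a}}\Lambda(a)\,da=c_{A'}e^{-\tau'}.
\]
The events being counted are contained in the peak events and depend on the same variables. So the bound \eqref{eq:error} still applies, and
\begin{equation}\label{eq:marked}
\P\{N(A',\tau')=0\}\to\exp(-c_{A'}e^{-\tau'}).
\end{equation}

Next we show that whp, for every $J$ with $Z(J)>u$, there is a peak $I$ with
\begin{equation}\label{eq:climb}
h_I\ge h_J\qquad\text{and}\qquad|a_I/a_J-1|\le2/u.
\end{equation}
We may assume \eqref{eq:local}. By \eqref{eq:pair} and a union bound, we may also assume that any two distinct linked intervals with $Z>u$ are neighbors of each other. Let $I$ maximize $Z$ among $J$ and its neighbors. A neighbor of $I$ with a larger value of $Z$ would be linked to $J$, hence a neighbor of $J$, which is impossible. So $I$ is a peak, and it satisfies \eqref{eq:climb}.

Finally, let $J=(i,j]$ have length $k\ge k_n$. If $M_{i,j}>0$, then \eqref{eq:tilde} and Theorem~\ref{thm:main} give, uniformly and whp,
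\[
\tilde M_{i,j}\le M_{i,j}\Big(1-\frac{M_{i,j}}{\sqrt k}\Big)^{-1/2}\le M_{i,j}+\frac{\sqrt{2/A}+o_P(1)}{\sqrt{2\log n}}.
\]
So whp $\tilde M_{i,j}>u_n(\tau)$ forces $M_{i,j}>u_n(\sigma+1/2)$, and then $Z(J)>u$ by Step 4. By \eqref{eq:local}, the intervals with $Z(J)>u$ have $k\le u^8$ and $Z(J)\le u+1$. For those with $k\ge k_n$, estimate (a) and \eqref{eq:tilde} give, uniformly,
\[
\tilde M_{i,j}=Z(J)+\frac{Z(J)^2}{2\sqrt k}+o_P(1/u)=u_n\big(h_J+\sqrt{2/a_J}+o_P(1)\big).
\]
Combining this with \eqref{eq:climb}, we find that for each small $\eps>0$, whp,
\[
N(A,\tau+\eps)>0\quad\Longrightarrow\quad\tilde M_n^+(k_n,n)>u_n(\tau)\quad\Longrightarrow\quad N(A-\eps,\tau-\eps)>0.
\]
Apply \eqref{eq:marked} and let $\eps\downarrow0$. \qed

\end{document}
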